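# THE SHARP STEP-SIZE BOUND FOR A KRASNOSEL'SKII-MANN TYPE METHOD WITH PRODUCTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method $x^{k+1}=(1-\gamma_k)x^k+\gamma_k[P_1-\tau A^*(I-P_2)A]x^k$ for a solvable multiple-sets split feasibility problem in Hilbert spaces. Here $\tau>0$ is fixed, and $P_1,P_2$ are products of at most $m$ projections. We prove weak convergence whenever $\gamma_k(1+\tau\|A\|^2)$ stays in a compact subset of $(0,\sigma_m)$, where
$$\sigma_m=\frac{2}{1+\cos^{m+1}(\pi/(m+1))},$$
and we show that this constant is the largest possible for every $m$. For $m\ge2$ it lies beyond $(m+1)/m$, where the theory of averaged mappings ends and Fejér monotonicity is lost. The proof rests on a descent inequality for products of proximity operators, which also gives a version without prior knowledge of $\|A\|$. For a single product of projections onto $p$ intersecting convex sets, with constant relaxation, we show that the exact bound is $\sigma_{p-1}$ for all sufficiently large $p$, but not for $p=2$.

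**Key words:** multiple-sets split feasibility problem, cyclic projections, over-relaxation, self-adaptive step size, Wirtinger inequality.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. Given closed convex sets $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, the multiple-sets split feasibility problem (MSSFP) of Censor *et al* [8] asks for a point of
$$\Gamma=\{x\in\cap_{i=1}^pC_i:\ Ax\in\cap_{j=1}^rQ_j\}.\tag{1.1}$$

The method of [8] averages the projections and is a projection-gradient method. Buong [6] used instead the products
$$P_1=P_{C_p}\cdots P_{C_1},\qquad P_2=P_{Q_r}\cdots P_{Q_1}.$$
Anh [1] placed these products in the Krasnosel'skii-Mann type scheme
$$x^{k+1}=(1-\gamma_k)x^k+\gamma_k[P_1-\tau_kA^*(I-P_2)A]x^k.\tag{1.2}$$
Weak convergence is proved in [1] for $\gamma_k$ in a compact subset of $(0,(p+1)/(2p))$ and for self-adaptive $\tau_k$ modelled on López *et al* [15], with a coefficient below $(r+1)/r$.

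Both restrictions come from the fact that a product of $m$ projections is $m/(m+1)$-averaged [17, 9]. For $\tau_k\equiv\tau$ and $m=\max\{p,r\}$, this fact and the Krasnosel'skii-Mann theorem give convergence for step sizes in a compact subset of the range
$$0<\gamma_k(1+\tau\|A\|^2)<\frac{m+1}{m}.\tag{1.3}$$
To our knowledge, (1.3) is the widest range established for arbitrary convex sets.

Is (1.3) a limit of the method, or only of its analysis? Nonexpansiveness cannot give more, because the averagedness constant is sharp; see [12, 4] for two factors. Beyond (1.3), one step can increase the distance to every solution. The method can even diverge there if the projections are replaced by general firmly nonexpansive mappings (Remark 1). The usual descent argument is unavailable too, since $I-P_1$ is in general not a gradient; compare Baillon *et al* [3].

In this paper we find the true limit. Put
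$$\nu_m=\cos^{m+1}\frac{\pi}{m+1},\qquad\sigma_m=\frac2{1+\nu_m}.\tag{1.4}$$

* For $\tau_k\equiv\tau$ and $\Gamma\neq\emptyset$, the number $(m+1)/m$ in (1.3) can be replaced by $\sigma_m$, and by no larger number (Theorem 3.4). Thus lines in a plane are the worst case among all convex sets in all Hilbert spaces.
* The same bound holds for products of proximity operators, with an additional convex constraint, and with a self-adaptive estimate of the operator norm. It covers inconsistent problems whenever the iteration has a fixed point (Theorem 3.3).
* For a single product, that is, for
$$x^{k+1}=(1-\gamma)x^k+\gamma P_{C_p}\cdots P_{C_1}x^k\tag{1.5}$$
with $p\geq2$ intersecting sets and constant $\gamma$, the limit lies in $[\sigma_p,\sigma_{p-1}]$. It equals $\sigma_{p-1}$ for all large $p$. For $p=2$ it is smaller than $\sigma_1=2$, so there convex sets are worse than subspaces (Theorem 3.5).

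The main tool is Theorem 3.2. It shows that the displacement of a product is an inexact gradient of an explicit function, and that the error is controlled by the quantity gained in the classical Fejér inequality.

Several ingredients have earlier sources. The constant $\cos^n(\pi/n)$ and the geometric weights of Lemma 2.1 occur in the secant criterion for cyclic feedback systems [2]. The value $\nu_2=1/8$ occurs in the numerical range of a product of two linear projections [13]. The form of Theorem 3.2 resembles the inexact oracles of [10], and our norm estimate follows the monotone rule of [18]. The proof of Theorem 3.5(ii) uses multipliers of Zames-Falb type [19, 14].

Section 2 collects notation and auxiliary facts. Section 3 contains the theorems and their proofs. Section 4 gives numerical values and an example.

## 2. Preliminaries

We work in the following setting. Let $H,K$ be real Hilbert spaces, $B:H\to K$ a bounded linear mapping, and $\Omega\subset H$ a nonempty closed convex set. Let $J_1,\dots,J_m$ be the proximity operators of proper lower semicontinuous convex functions $f_1,\dots,f_m$ on $K$. Thus $v=J_jw$ means $w-v\in\partial f_j(v)$, and projections correspond to indicator functions. Put
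$$G=I-J_m\cdots J_1,\qquad F=B^*GB,\qquad Z=\{z\in\Omega:\langle Fz,x-z\rangle\ge0\ \ \forall x\in\Omega\}.$$
We study the iteration
$$x^1\in\Omega,\qquad x^{k+1}=P_\Omega(x^k-\gamma_kFx^k),\qquad\gamma_k>0,\tag{2.1}$$
and write $\Delta^k=x^{k+1}-x^k$. Standard facts on monotone operators are taken from [5].

For a tuple $y=(y_0,\dots,y_m)\in K^{m+1}$, put $d_j(y)=y_{j-1}-y_j$, $g(y)=y_0-y_m$ and
$$D(y)=\frac12\|g(y)\|^2+\frac12\sum_{j=1}^m\|d_j(y)\|^2=\langle g(y),y_0\rangle-\sum_{j=1}^m\langle d_j(y),y_j\rangle.\tag{2.2}$$
The second equality follows by expanding the squares. A quadratic form and its symmetric bilinear form are denoted by the same letter.

The *sweep* of $w\in K$ is the tuple given by $y_0=w$ and $y_j=J_jy_{j-1}$. It satisfies $g(y)=Gw$ and $d_j(y)\in\partial f_j(y_j)$. If $y$ is a difference of two sweeps, then $\langle d_j(y),y_j\rangle\ge0$ by monotonicity, and so
$$D(y)\le\langle g(y),y_0\rangle.\tag{2.3}$$

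We abbreviate
$$\theta=\frac\pi{m+1},\quad c=\cos\theta,\quad\nu=\nu_m,\quad\sigma=\sigma_m,\quad\varepsilon=\frac{2\nu}{1+\nu}.$$
Then $0\le\varepsilon<1$, $\sigma=2-\varepsilon$, $\varepsilon=\nu\sigma$ and $\varepsilon\sigma\le1$. For $m\ge2$ we also put
$$\ell_j=c^j\cos j\theta,\qquad a_j=c^{-2j}\ell_j,\qquad\kappa_j=c^{-2j}(\ell_{j-1}-\ell_j).$$
Note that $\ell_0=1$ and $\ell_m=-\nu$.

The first lemma is a weighted form of a discrete Wirtinger inequality; see [11, 2].

**Lemma 2.1** *Let $m\ge2$. The quadratic form*
$$W(y)=\|y_0\|^2+\nu^{-1}\langle y_0,y_m\rangle-\sum_{j=1}^mc^{-2j}\langle d_j(y),y_j\rangle$$
*is nonnegative, and its symmetric coefficient matrix $(W_{ij})$ annihilates $(\ell_0,\dots,\ell_m)$.*

*Proof.* Substitute $y_j=c^ju_j$. Then $W(y)=\|u\|^2-c^{-1}\langle Su,u\rangle$, where $Su=(u_1,\dots,u_m,-u_0)$. The matrix $S$ is orthogonal and $S^{m+1}=-I$. Hence the eigenvalues of its symmetric part have the form $\cos((2l+1)\theta)\le c$. The vector $u_j=\cos j\theta$ is an eigenvector of the symmetric part with eigenvalue $c$, because $u_{j-1}+u_{j+1}=2cu_j$ and $u_{j+m+1}=-u_j$. □

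**Lemma 2.2** *For $m\ge2$ and $1\le j\le m$,*
$$a_j\le1,\qquad c^{-2j}\ell_{j-1}\ell_j\le1,\qquad0\le\kappa_j\le c^{-2j}-1.$$

*Proof.* Since $\cos j\theta\le c\cos((j-1)\theta)$, we have $a_j\le a_{j-1}\le\dots\le a_0=1$. Next,
$$c^{-2j}\ell_{j-1}\ell_j=\frac{c+\cos((2j-1)\theta)}{2c}\le1.$$
Finally, $\ell_{j-1}-\ell_j=c^{j-1}\sin\theta\sin j\theta\ge0$. Using $\sin j\theta\le j\sin\theta$, and $j\sinh t\le\sinh jt$ for $t\ge0$, we get
$$c^j\kappa_j=c^{-1}\sin\theta\sin j\theta\le j(c^{-1}-c)\le c^{-j}-c^j.\qquad\square$$

**Lemma 2.3** (i) *Let $z\in Z$. Put $w^k=B(x^k-z)$, $g^k=GBx^k-GBz$ and $e_k=\|x^k-z\|^2$. Then*
$$e_{k+1}\le e_k-\|\Delta^k\|^2-2\gamma_k\langle g^k,w^k+B\Delta^k\rangle.\tag{2.4}$$
(ii) *If $Z\ne\emptyset$, $0<\inf\gamma_k\le\sup\gamma_k<\infty$ and $\sum\|\Delta^k\|^2<\infty$, then $\{x^k\}$ converges weakly to a point of $Z$.*

(iii) *If $J_j=P_{K_j}$ and the set $\{x\in\Omega:Bx\in\cap_jK_j\}$ is nonempty, then this set equals $Z$.*

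*Proof.* (i) Add the inequalities $\langle\Delta^k+\gamma_kFx^k,x^{k+1}-z\rangle\le0$ and $-\gamma_k\langle Fz,x^{k+1}-z\rangle\le0$, and use $2\langle\Delta^k,x^{k+1}-z\rangle=e_{k+1}-e_k+\|\Delta^k\|^2$.

(ii) By (2.3), $2\langle g^k,w^k\rangle\ge\|g^k\|^2$. So (2.4) gives $e_{k+1}\le e_k+\gamma_k\|B\Delta^k\|^2$, and $\lim\|x^k-z\|$ exists for each $z\in Z$. The mapping $F$ is monotone and Lipschitz continuous, so its sum with the normal cone operator $N_\Omega$ is maximal monotone. The vectors
$$Fx^{k+1}-Fx^k-\Delta^k/\gamma_k\in(F+N_\Omega)x^{k+1}$$
tend to zero. Hence every weak cluster point lies in $Z$, and Opial's lemma applies.

(iii) If $z$ belongs to the set, the sweep of $Bz$ is constant, so $Fz=0$ and $z\in Z$. Now let $x\in Z$. By (2.3), the sweep $y$ of $Bx$ satisfies $D(y)\le\langle Fx,x-z\rangle\le0$. It is therefore constant, and $Bx\in\cap_jK_j$. □

## 3. Main Results

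For $m\ge2$, define
$$E(y)=\nu^{-1}\|g(y)\|^2-\sum_{j=1}^ma_j\|d_j(y)\|^2,\qquad\Phi_0(y)=\frac\varepsilon4\big(E(y)-2D(y)\big).$$
Since $a_j\le1$ and $\sum\|d_j(y)\|^2=2D(y)-\|g(y)\|^2$,
$$\Phi_0(y)\ge\tfrac12\|g(y)\|^2-\varepsilon D(y).\tag{3.1}$$

We begin with an inequality for arbitrary tuples.

**Lemma 3.1** *Let $m\ge2$, $L\ge1$, $y,y'\in K^{m+1}$ and $h=y'-y$. Then*
$$\begin{aligned}\Phi_0(y')-\Phi_0(y)\le{}&\langle g(y),h_0\rangle+\frac L2\|h_0\|^2+\frac{2\nu}{L+\nu}D(y)\\&-\frac\varepsilon4\sum_{j=1}^m\langle2\kappa_jd_j(y')+\eta_jd_j(h),h_j\rangle,\end{aligned}\tag{3.2}$$
*where $\eta_j=Lc^{-2j}-1-\kappa_j+(L-1)/\nu\ge0$.*

*Proof.* Lemma 2.2 gives $\eta_j\ge0$. Put $v=y+y'$ and $\ell v=(\ell_0v_0,\dots,\ell_mv_m)$. We apply Lemma 2.1 to the tuple $h+L^{-1}\ell v$:
$$0\le LW(h)+2W(h,\ell v)+L^{-1}W(\ell v).\tag{3.3}$$

Write $q_j=\langle d_j(h),h_j\rangle$ and $q=\langle g(h),h_0\rangle$, so that $q=D(h)+\sum q_j$ by (2.2). By definition,
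$$W(h)=\frac{1+\nu}\nu\|h_0\|^2-\frac q\nu-\sum_jc^{-2j}q_j.$$

Since $\sum_jW_{ij}\ell_j=0$ for each $i$,
$$W(\ell v)=-\sum_{i<j}W_{ij}\ell_i\ell_j\|v_i-v_j\|^2,\qquad W(h,\ell v)=\sum_{i<j}W_{ij}\langle\ell_jh_i-\ell_ih_j,v_j-v_i\rangle.$$
The nonzero entries above the diagonal are $W_{j-1,j}=-c^{-2j}/2$ and $W_{0m}=1/(2\nu)$. By Lemma 2.2,
$$W(\ell v)=\frac12\|g(v)\|^2+\frac12\sum_jc^{-2j}\ell_{j-1}\ell_j\|d_j(v)\|^2\le D(v).$$
For the mixed term we obtain
$$\begin{aligned}2W(h,\ell v)&=\sum_j\langle a_jd_j(h)-\kappa_jh_j,d_j(v)\rangle+\nu^{-1}\langle(1+\nu)h_0-g(h),g(v)\rangle\\&=E(y)-E(y')+\frac{1+\nu}\nu\big(2\langle g(y),h_0\rangle+q\big)-\sum_j\kappa_j\big(2\langle d_j(y'),h_j\rangle-q_j\big),\end{aligned}$$
where we used $v=2y+h=2y'-h$.

Insert these three formulas in (3.3) and replace $q$ by $D(h)+\sum q_j$. This gives
$$\begin{aligned}E(y')-E(y)\le{}&\frac{1+\nu}\nu\big(2\langle g(y),h_0\rangle+L\|h_0\|^2\big)-\sum_j\langle2\kappa_jd_j(y')+\eta_jd_j(h),h_j\rangle\\&+\Big(1-\frac{L-1}\nu\Big)D(h)+\frac1LD(2y+h).\end{aligned}$$
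Subtract $2D(y')-2D(y)=4D(y,h)+2D(h)$ from both sides. The terms containing $D$ on the right become
$$\frac4LD(y)-\frac{L-1}L\Big[4D(y,h)+\frac{L+\nu}\nu D(h)\Big].$$
As $D$ is a nonnegative form, the bracket is at least $-4\nu D(y)/(L+\nu)$. The whole expression is therefore at most $4(1+\nu)D(y)/(L+\nu)$. Multiplication by $\varepsilon/4=\nu/(2(1+\nu))$ yields (3.2). □

**Theorem 3.2** *Let $m\ge1$ and $f_1,\dots,f_m\ge0$. There is a function $\Phi:K\to\mathbb R$ such that, for all $w,w'\in K$ and all $L\ge1$,*
$$\Phi(w')\le\Phi(w)+\langle Gw,w'-w\rangle+\frac L2\|w'-w\|^2+\frac{2\nu}{L+\nu}D(y),\tag{3.4}$$
$$\Phi(w)\ge\tfrac12\|Gw\|^2-\varepsilon D(y),\tag{3.5}$$
*where $y$ is the sweep of $w$.*

*Proof.* For $m=1$ we have $\nu=\varepsilon=0$. Take the Moreau envelope $\Phi(w)=f_1(J_1w)+\frac12\|Gw\|^2$, whose gradient $G$ is nonexpansive.

For $m\ge2$, take
$$\Phi(w)=\Phi_0(y)+\frac\varepsilon2\sum_{j=1}^m\kappa_jf_j(y_j).$$
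Then (3.5) follows from (3.1). Let $y'$ be the sweep of $w'$ and $h=y'-y$. Convexity gives
$$\langle d_j(y'),h_j\rangle\ge f_j(y_j')-f_j(y_j),\qquad\langle d_j(h),h_j\rangle\ge0,$$
so (3.4) follows from (3.2). □

The function $\Phi$ does not depend on $L$. This is what permits variable step sizes in the next theorem.

**Theorem 3.3** *Assume that $Z\ne\emptyset$. Let $\gamma_k=\rho_k/N_k$, where the numbers $\rho_k$ lie in a compact subset of $(0,\sigma_m)$ and one of the following holds:*

(a) *$N_k\equiv N>0$ with $N\ge\|B\|^2$;*

(b) *$N_1>0$ is arbitrary and $N_{k+1}=\max\{N_k,\|B\Delta^k\|^2/\|\Delta^k\|^2\}$, with $0/0=0$.*

*Then the sequence* (2.1) *satisfies $\sum\|\Delta^k\|^2<\infty$ and converges weakly to a point of $Z$.*

*Proof.* In both cases $\{N_k\}$ is nondecreasing and bounded, and its limit $N$ satisfies $\|B\Delta^k\|^2\le N\|\Delta^k\|^2$ for all $k$. Multiply the inner product of $H$ by $N$. This leaves $P_\Omega$ and $Z$ unchanged, and replaces $B^*$ by $B^*/N$ and $\gamma_k$ by $N\gamma_k$. After discarding finitely many terms, we may therefore assume
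$$\|B\Delta^k\|\le\|\Delta^k\|,\qquad0<\inf_k\gamma_k,\qquad\gamma_k\le b<\sigma.\tag{3.6}$$

Fix $z\in Z$ and use the notation of Lemma 2.3. Let $(z_0,\dots,z_m)$ be the sweep of $Bz$, and put
$$\tilde f_j(w)=f_j(z_j+w)-f_j(z_j)-\langle z_{j-1}-z_j,w\rangle\ge0.$$
The proximity operator of $\tilde f_j$ is $w\mapsto J_j(z_{j-1}+w)-z_j$. Hence the sweep $y^k$ of $w^k$ for the functions $\tilde f_j$ is the difference of the original sweeps of $Bx^k$ and $Bz$. In particular, $g(y^k)=g^k$ and $D(y^k)\le\langle g^k,w^k\rangle$.

Let $\Phi$ be given by Theorem 3.2 for the functions $\tilde f_j$. With $\mu=\varepsilon/b$, define
$$V_k=\Phi(w^k)+\langle Fz,x^k-z\rangle+\frac\mu2\|x^k-z\|^2.$$

First we show that $\{V_k\}$ is nonincreasing. Choose
$$L_k=\frac b\sigma\Big(\frac2{\gamma_k}-\mu\Big)=\frac{(1+\nu)b}{\gamma_k}-\nu\ge1.$$
Then $2\nu/(L_k+\nu)=\mu\gamma_k\le\varepsilon<1$. By (3.4) and (3.6),
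$$\Phi(w^{k+1})-\Phi(w^k)\le\langle Fx^k-Fz,\Delta^k+\mu\gamma_k(x^k-z)\rangle+\frac{L_k}2\|\Delta^k\|^2.$$
The point $x^k-\mu\gamma_k(x^k-z)$ belongs to $\Omega$. Testing the projection in (2.1) against it gives
$$\langle Fx^k,\Delta^k+\mu\gamma_k(x^k-z)\rangle\le-\frac1{\gamma_k}\|\Delta^k\|^2-\mu\langle\Delta^k,x^k-z\rangle.$$
Combining the last two inequalities with $\langle Fz,x^k-z\rangle\ge0$, we get
$$\begin{aligned}V_{k+1}-V_k&\le\Big(\frac{L_k+\mu}2-\frac1{\gamma_k}\Big)\|\Delta^k\|^2\\&=-\Big(1-\frac b\sigma\Big)\frac{2-\mu\gamma_k}{2\gamma_k}\|\Delta^k\|^2\le-\frac{\sigma-b}{2\gamma_k}\|\Delta^k\|^2.\end{aligned}\tag{3.7}$$

Next we show that $V_k\ge0$. By (2.4) and (3.6),
$$2\gamma_k\langle g^k,w^k\rangle\le e_k-e_{k+1}+\gamma_k^2\|g^k\|^2.$$
Since $V_k\ge\Phi(w^k)$ and $\varepsilon\gamma_k\le1$, inequality (3.5) gives
$$2\gamma_kV_k\ge\gamma_k(1-\varepsilon\gamma_k)\|g^k\|^2-\varepsilon(e_k-e_{k+1})\ge-\varepsilon(e_k-e_{k+1}).$$
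Thus the partial sums of $\sum\gamma_kV_k$ are bounded below. As $\{V_k\}$ is nonincreasing and $\sum\gamma_k=\infty$, no $V_k$ can be negative.

Summing (3.7) yields $\sum\|\Delta^k\|^2\le2bV_1/(\sigma-b)$, and Lemma 2.3(ii) finishes the proof. □

We now return to the MSSFP.

**Theorem 3.4** *Let $\tau_k\equiv\tau>0$ in* (1.2) *and let $p,r\le m$.*

(i) *If $\Gamma\ne\emptyset$ and the numbers $\gamma_k(1+\tau\|A\|^2)$ lie in a compact subset of $(0,\sigma_m)$, then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

(ii) *If $\Gamma\ne\emptyset$, the same conclusion holds for $\gamma_k=\rho_k/N_k$, where the $\rho_k$ lie in a compact subset of $(0,\sigma_m)$, $N_1=1$ and*
$$N_{k+1}=\max\{N_k,\ 1+\tau\|A\Delta^k\|^2/\|\Delta^k\|^2\},\qquad 0/0=0.$$

(iii) *For every $m\ge1$ there are a solvable problem in $\mathbb R^2$ with $p=r=m$, all of whose sets are lines, and a starting point such that $\{x^k\}$ fails to converge whenever $\gamma_k(1+\tau\|A\|^2)\ge\sigma_m$ for all $k$.*

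*Proof.* Adding copies of the whole space, assume $p=r=m$. Take
$$H=\Omega=H_1,\qquad K=H_1\times H_2,\qquad Bx=(x,\sqrt\tau Ax),$$
and let $J_j$ be the projection onto $C_j\times\sqrt\tau Q_j$. Then $F=I-P_1+\tau A^*(I-P_2)A$ and $\|B\|^2=1+\tau\|A\|^2$. So (2.1) is (1.2), and $Z=\Gamma$ by Lemma 2.3(iii). Theorem 3.3 gives (i) and (ii).

For (iii), identify $\mathbb R^2$ with $\mathbb C$ and take $A=\tau^{-1/2}I$, $C_j=\mathbb Re^{ij\theta}$ and $Q_j=\mathbb Re^{-ij\theta}$. For real $x$,
$$P_1x+P_2x=2c^m\cos(m\theta)\,x=-2\nu x.$$
Starting from $x^1=1$, we get $x^{k+1}=(1-2\gamma_k(1+\nu))x^k$. The hypothesis reads $2\gamma_k\ge\sigma$, so every factor is at most $-1$. □

For $p\ge2$, let $\gamma^*(p)$ be the largest number with the following property: for each constant $\gamma\in(0,\gamma^*(p))$, method (1.5) converges weakly to a point of $\cap C_i$, in every real Hilbert space, for all closed convex sets with a common point and every starting point.

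**Theorem 3.5** (i) *$\sigma_p\le\gamma^*(p)\le\sigma_{p-1}$ for every $p\ge2$.*

(ii) *There is an absolute constant $p_0$ such that*
$$\gamma^*(p)=\frac2{1+\cos^p(\pi/p)}\qquad\text{for all }p\ge p_0.$$

(iii) *$16/9\le\gamma^*(2)<2$.*

*Proof.* (i) The lower bound follows from Theorem 3.3 with $B=I$ and $\Omega=H$, together with Lemma 2.3(iii). For the lines $C_j=\mathbb Re^{ij\pi/p}$, the product multiplies real numbers by $-\nu_{p-1}$. This gives the upper bound.

(ii) Put $m=p-1$, with $p\ge3$. By (i), it suffices to treat $1\le\gamma<\sigma=\sigma_m$. Translate so that $0\in\cap C_j$. Let $y^k=(y_0^k,\dots,y_p^k)$ be the sweep of $x^k$ through all $p$ sets, and put $d_j^k=y_{j-1}^k-y_j^k$. The forms $\Phi_0$, $D$ and the map $g$ will act on the components $0,\dots,m$.

*Step 1: a one-step inequality.* Let $y,y'$ be any tuples with components $0,\dots,p$ such that $h=y'-y$ satisfies $h_0=\gamma(y_p-y_0)$. Then $g(y)=-h_0/\gamma-d_p(y)$. Put $V(y)=\Phi_0(y)+\varepsilon\|y_0\|^2/(2\gamma)$. Lemma 3.1 with $L=1$ and identity (2.2) give
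$$V(y')-V(y)+\frac{\sigma-\gamma}{2\gamma}\|h_0\|^2+\sum_{j=1}^pR_j\le0,\tag{3.8}$$
where
$$R_j=\varepsilon\langle d_j(y),y_j\rangle+\frac\varepsilon4\langle2\kappa_jd_j(y')+\eta_jd_j(h),h_j\rangle\quad(j\le m),$$
$$R_p=\langle d_p(y),\gamma y_p-(\gamma-\varepsilon)y_0\rangle.$$
If $y$ is a sweep or a difference of sweeps, then $V(y)\ge0$. Indeed, (3.1) and (2.3) give $\Phi_0(y)\ge-\varepsilon^2\|y_0\|^2/2$, and $\varepsilon\gamma\le1$.

Since $1-\nu=O(1/p)$, the numbers $\gamma-1$, $1-\varepsilon$, $\kappa_j$ and $\eta_j$ are $O(1/p)$, uniformly in $j$ and $\gamma$. Take $p$ so large that $\gamma-1\le1/8$. Then
$$\|y_j^k\|\le(2\gamma-1)^{k-1}\|x^1\|\le(5/4)^k\|x^1\|.\tag{3.9}$$

*Step 2: summation over pairs of times.* Fix $n\ge1$. For $i,k\ge1$ put
$$\omega_{ki}=2^{-|k-i|}\min\{1,2^{n-\max\{k,i\}}\}.$$
Apply (3.8) to $(y^k,y^{k+1})$ with weight $\omega_{kk}$. For $i<k$, apply it to $(y^k-y^i,y^{k+1}-y^{i+1})$ with weight $\omega_{ki}$. Add all these inequalities. The series converge absolutely by (3.9), because $(5/4)^2<2$.

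The weights are nonincreasing along each diagonal $k-i=\text{const}$, and all the values of $V$ involved are nonnegative. Summation by parts shows that the terms containing $V$ contribute at least
$$-V(y^1)-\sum_{k\ge2}2^{1-k}V(y^k-y^1).$$
This number is finite by (3.9) and does not depend on $n$.

*Step 3: the terms $R_j$.* Define $M_{ki}=-\omega_{ki}$ for $i\ne k$, and $M_{kk}=\sum_{i\ge1}\omega_{ki}$. For sequences $\xi^k,\chi^k$ that grow at most as in (3.9),
$$\sum_k\omega_{kk}\langle\xi^k,\chi^k\rangle+\sum_{i<k}\omega_{ki}\langle\xi^k-\xi^i,\chi^k-\chi^i\rangle=\sum_{k,i}M_{ki}\langle\xi^k,\chi^i\rangle.$$
We have $\sum_iM_{ki}=\omega_{kk}$, $\sum_i\omega_{ki}\le3\omega_{kk}$ and $|M_{ki}|\le3\omega_{ki}$. Changing one index by one changes $\omega_{ki}$ by a factor of at most $4$.

For $j\le m$, the difference $R_j-\langle d_j(y),y_j\rangle$ is a combination, with coefficients $O(1/p)$, of the four inner products of $d_j(y)$ or $d_j(y')$ with $y_j$ or $y_j'$. The weighted sum of the $R_j$ therefore has the form
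$$\sum_{k,i}M^{(j)}_{ki}\langle d_j^k,y_j^i\rangle,\qquad|M^{(j)}_{ki}-M_{ki}|\le\frac Cp\,\omega_{ki},\tag{3.10}$$
with an absolute constant $C$.

For $j=p$, substitute
$$y_0^i=(1-\gamma)^{i-1}x^1+\gamma\sum_{l=1}^{i-1}(1-\gamma)^{l-1}y_p^{i-l}.$$
The terms containing $x^1$ are bounded by a multiple of $\sum_{k,i}2^{-|k-i|}8^{-i}(5/4)^k<\infty$, independently of $n$. The remaining terms have the form (3.10) with
$$M^{(p)}_{ki}=\gamma M_{ki}-\gamma(\gamma-\varepsilon)\sum_{l\ge1}(1-\gamma)^{l-1}M_{k,i+l}.$$
The estimate in (3.10) holds here too, because $|M_{k,i+l}|\le3\cdot4^l\omega_{ki}$.

Now let $p\ge3C$. Each matrix $M^{(j)}$ then has nonpositive off-diagonal entries and nonnegative row sums. Row $k$ of (3.10) equals
$$\Big(\sum_iM_{ki}^{(j)}\Big)\langle d_j^k,y_j^k\rangle+\sum_{i\ne k}|M_{ki}^{(j)}|\,\langle d_j^k,y_j^k-y_j^i\rangle.$$
This is nonnegative, since $d_j^k$ is normal to $C_j$ at $y_j^k$, and both $0$ and $y_j^i$ lie in $C_j$.

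Steps 2 and 3 show that $\sum_{k\le n}\|\Delta^k\|^2$ is bounded independently of $n$. Lemma 2.3, applied to the product of all $p$ projections, gives the required weak convergence.

(iii) By (i), only $\gamma^*(2)<2$ remains. Regard $\mathbb C^3$ as a real Hilbert space. Let $\zeta=e^{i\pi/3}$ and $U=\operatorname{diag}(\zeta,\zeta^2,\zeta^3)$. For $\delta,R>0$ put
$$y_0=(6\sqrt6-6\sqrt2\,i,\ 8-8\sqrt3\,i,\ 2R),\qquad y_1=(6\sqrt6+\delta,\ 10-\sqrt3\,i,\ R),$$
$$y_2=y_0+(Uy_0-y_0)/\gamma,\qquad C_s=\operatorname{conv}\{U^jy_s:0\le j\le5\}\quad(s=1,2).$$
Both polytopes contain $0$ and are invariant under $U$. Suppose that
$$\langle y_{s-1}-y_s,\ y_s-U^jy_s\rangle>0\qquad(s=1,2;\ 1\le j\le5).\tag{3.11}$$
Then $P_{C_s}y_{s-1}=y_s$. So (1.5), started at $y_0$, produces the periodic sequence $x^k=U^{k-1}y_0$.

We verify (3.11) for $\gamma=2$, where $y_2=(6\sqrt6,8,0)$. Its left side equals $\sum_{l=1}^3\operatorname{Re}[\beta_{sl}(1-\bar\zeta^{\,lj})]$, with
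$$(\beta_{1l})=(-72\sqrt3\,i+O(\delta),\ 1-72\sqrt3\,i,\ R^2),\qquad(\beta_{2l})=(6\sqrt6\,\delta,\ 16-8\sqrt3\,i,\ 0).$$

* For $s=2$, the first summand is positive, the second is $0$, $12$ or $36$, and the third vanishes.
* For $s=1$ and even $j$, the sum is $3/2+O(\delta)$, independently of $R$. Fix $\delta$ so small that it is positive.
* For $s=1$ and odd $j$, the third summand is $2R^2$, which dominates for large $R$.

These ten strict inequalities persist for all $\gamma$ close to $2$. Hence $\gamma^*(2)<2$. □

**Remarks**

1. Let $m\ge2$ and $\gamma>(m+1)/m$. For small $\varphi>0$, the number $t=\cos^m\!\varphi\,e^{im\varphi}$ satisfies
$$|1-\gamma(1-t)|^2=1+\gamma m(\gamma m-m-1)\varphi^2+O(\varphi^4)>1.$$
Multiplication by $\cos\varphi\,e^{i\varphi}$ is firmly nonexpansive on $\mathbb C$. So, for general firmly nonexpansive factors, Theorem 3.3 fails at every such $\gamma$. The projections onto the lines $\mathbb Re^{ij\varphi}$, $1\le j\le m$, also carry $1$ to $t$. So Fejér monotonicity can fail for projections at every such $\gamma$.

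2. Take the same lines, $H=\Omega=\mathbb R$, and let $B$ be the inclusion in $\mathbb C$. The rule $\gamma_k=\rho\|GBx^k\|^2/\|Fx^k\|^2$, modelled on [15], multiplies $x^k$ by $1-\rho|1-t|^2/\operatorname{Re}(1-t)$. This factor tends to $1-2\rho m/(m+1)$ as $\varphi\to0$. For that rule, therefore, the bound $(m+1)/m$ on the coefficient cannot be increased.

3. Convex combinations of projections are proximity operators. So are the gradient steps $I-\nabla f$, where $f$ is convex and $\nabla f$ is nonexpansive [16]. Each of them counts as one factor in Theorem 3.3.

4. Taking for $B$ the diagonal embedding in a weighted product space, we obtain relaxed string-averaging methods [7] with fixed strings and weights. For strings of length at most $m$, the sharp relaxation bound is $\sigma_m$. Sharpness follows from the two strings in Theorem 3.4(iii).

## 4. Numerical Example

The first table compares the two bounds. As $m\to\infty$, we have $\sigma_m=1+\pi^2/(4m)+O(m^{-2})$.

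| $m$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| $(m+1)/m$ | 2 | 1.5 | 1.3333 | 1.25 | 1.2 | 1.1111 |
| $\sigma_m$ | 2 | 1.7778 | 1.6 | 1.4853 | 1.4066 | 1.2458 |

To illustrate the new range, consider (1.5) in $\mathbb C$ with $C_1=\mathbb Re^{i\pi/6}$, $C_2=\mathbb Re^{i\pi/3}$, $x^1=1$ and $\gamma=7/4\in(3/2,16/9)$. The only solution is $0$. With $\zeta=e^{i\pi/3}$, the product maps both $1$ and $\zeta$ to $3\zeta/4$. Hence
$$x^{k+1}=(-3/4)^k(1-\zeta)+(9/16)^k\zeta.$$
This formula gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $\Vert x^{k+1}\Vert$ | 1 | 1.1405 | 0.4884 | 0.5336 | 0.2801 | 0.0548 | 0.0032 |

The distance to the solution increases at the first and third steps, yet the sequence converges.

## 5. Conclusions

For method (1.2) with a fixed weight $\tau$ and products of at most $m$ projections, the sharp universal step-size constant is $\sigma_m$. Convergence beyond the averaged range comes from the descent inequality (3.4), and it does not extend to general firmly nonexpansive factors. For the single product (1.5) with constant relaxation, we have found the exact constant for all sufficiently large $p$. We have not computed $p_0$, and the exact values of $\gamma^*(p)$ for small $p$, including $\gamma^*(2)\in[16/9,2)$, remain undetermined.

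## References

[1] Anh N.T.Q., *New iterative methods of Krasnosel'skii-Mann type for the multiple-sets split feasibility problem*, East-West J. Math. **20** (2018), 59-75.

[2] Arcak M. and Sontag E.D., *Diagonal stability of a class of cyclic systems and its connection with the secant criterion*, Automatica **42** (2006), 1531-1537.

[3] Baillon J.-B., Combettes P.L. and Cominetti R., *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. **262** (2012), 400-408.

[4] Bauschke H.H., Bendit T. and Moursi W.M., *How averaged is the composition of two linear projections?*, Numer. Funct. Anal. Optim. **44** (2023), 1652-1668.

[5] Bauschke H.H. and Combettes P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] Buong Ng., *Iterative algorithms for the multiple-sets split feasibility problem in Hilbert spaces*, Numer. Algorithms **76** (2017), 783-798.

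[7] Censor Y., Elfving T. and Herman G.T., *Averaging strings of sequential iterations for convex feasibility problems*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001, 101-113.

[8] Censor Y., Elfving T., Kopf N. and Bortfeld T., *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071-2084.

[9] Combettes P.L. and Yamada I., *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl. **425** (2015), 55-70.

[10] Devolder O., Glineur F. and Nesterov Yu., *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. **146** (2014), 37-75.

[11] Fan K., Taussky O. and Todd J., *Discrete analogs of inequalities of Wirtinger*, Monatsh. Math. **59** (1955), 73-90.

[12] Huang X., Ryu E.K. and Yin W., *Tight coefficients of averaged operators via scaled relative graph*, J. Math. Anal. Appl. **490** (2020), 124211.

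[13] Klaja H., *The numerical range and the spectrum of a product of two orthogonal projections*, J. Math. Anal. Appl. **411** (2014), 177-195.

[14] Lessard L., Recht B. and Packard A., *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57-95.

[15] López G., Martín-Márquez V., Wang F. and Xu H.K., *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[16] Moreau J.-J., *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273-299.

[17] Ogura N. and Yamada I., *Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping*, Numer. Funct. Anal. Optim. **23** (2002), 113-137.

[18] Yang J. and Liu H., *A modified projected gradient method for monotone variational inequalities*, J. Optim. Theory Appl. **179** (2018), 197-211.

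[19] Zames G. and Falb P.L., *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89-108.
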